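# Local to Global by Monotonicity: A Short Proof of the Initialization Theorem for Single-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains provide one of the few settings in which the training of a transformer can be described exactly. For a low-rank single-layer transformer on a binary chain, Makkuva et al. (2024) proved that gradient flow always converges, and determined which initializations lead to global minima, local minima, local maxima and the saddle point. Their proof uses Hessian computations, a closed form for the optimal bias, a boundedness analysis and Łojasiewicz's theorem. In this paper, we prove the full theorem in about a page with none of these. The loss is a convex function of a product of two factors, whose magnitudes eventually rise together or fall together. Since the product is bounded, both factors converge. The same observation settles the model with an attention parameter. There we show that convergence, previously asserted for all initializations, can fail, and we identify the null set on which it does.

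## 1 Introduction

Markovian inputs have become a common test bed for the theory of transformers. Already for a first-order binary chain, the next-token loss of a single-layer model has both global minima, which recover the transition kernel, and bad local minima, which predict only the marginal [2].

Makkuva et al. [1] explained which of these is found by training. For their canonical two-parameter model, they showed that gradient flow converges from every initialization, and they gave all basins of convergence in closed form. This is their main theorem: Thm. 2 of [1], with its companion Thm. 8 for the other range of switching probabilities. Its proof, the only one we know, passes through eleven lemmas and three landscape theorems, and imports convergence from the theory of analytic gradient flows.

We show that the theorem follows from the signs of a few derivatives. Our contributions are the following:

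- ***A short proof:*** We prove Thms. 2 and 8 of [1] together and for all initializations (Thm. 2). The complete argument is in Apps. A and B. It uses calculus, convexity, and existence and uniqueness for ODEs. No result of [1] is assumed.
- ***Gaussian initialization:*** The "high probability" in the theorem becomes the explicit bound $1-2^{-1/(4\sigma^2)}$.
- ***Attention:*** As a separate application, we determine exactly when the three-parameter flow converges (Thm. 3). This corrects Thm. 3 of [1], and is not needed for the main theorem.

**Notation.** The letter $e$ always denotes the embedding parameter. A dot is a time derivative, a subscript $t$ means evaluation along the flow, and $\operatorname{sign}(0)=0$. Results of [1] are numbered as in its arXiv preprint.

## 2 Problem Setting

We work in the setting of [1].

**Input data.** The input $(x_n)_{n\ge1}$ is a stationary Markov chain on $\{0,1\}$. It moves from $0$ to $1$ with probability $p\in(0,1)$ and from $1$ to $0$ with probability $q\in(0,1)$. Its marginal law is $(\pi_0,\pi_1)=(q,p)/(p+q)$.

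**Transformer model.** The canonical low-rank transformer has parameters $\theta=(e,w)\in\mathbb R^2$ and a bias $b$. Its logit for the event $x_{n+1}=1$ is
$$
\mathrm{logit}_n=e^2c(w)\,x_n+b-\frac{e^2}{2},\qquad c(w)\triangleq1+2w|w|.
$$
The function $c$ is an increasing homeomorphism of $\mathbb R$, with $c'(w)=4|w|$ and with its zero at $w_{\rm sad}\triangleq-1/\sqrt2$. In the model with attention, $\theta=(e,w,a)\in\mathbb R^3$ and
$$
\mathrm{logit}_n=e^2\Big[\big(x_n-\tfrac12\big)(1+ae^2)\,c(w)+w\,|w(1+ae^2)|\Big]+b .
$$

**Loss and training.** The loss is the next-token cross-entropy at the best bias,
$$
L(\theta)\triangleq\min_{b\in\mathbb R}\frac1N\sum_{n=1}^N\mathbb E\big[\log(1+\exp(\mathrm{logit}_n))-x_{n+1}\,\mathrm{logit}_n\big],
$$
and the parameters follow the gradient flow
$$
\dot\theta_t=-\nabla L(\theta_t),\qquad t\ge0. \tag{GF}
$$

**Our objective.** We ask:

> *(Q.1): Can the limit of (GF) be found from signs alone, without computing the loss or its Hessian?*

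## 3 Scalar Form of the Loss

In both models the logit is affine in $x_n$, with slope
$$
u\triangleq v\cdot c(w),\qquad v\triangleq\begin{cases}e^2&\text{without attention},\\ e^2+ae^4&\text{with attention}.\end{cases}
$$
Minimizing over $b$ is the same as minimizing over the intercept $\beta$ of the logit. Put $\ell_y(z)\triangleq\log(1+\exp z)-yz$. Conditioning on $x_n$ gives
$$
L(\theta)=\Phi(u),\qquad \Phi(u)\triangleq\min_{\beta\in\mathbb R}\big[\pi_0\,\ell_p(\beta)+\pi_1\,\ell_{1-q}(\beta+u)\big]. \tag{1}
$$
Define
$$
u_\star\triangleq\log\frac{(1-p)(1-q)}{pq},
$$
which has the sign of $1-p-q$. The next lemma, proved in App. A, is all that we use about $\Phi$.

**Lemma 1 (Sign of the derivative).** *The function $\Phi$ is smooth and nonnegative, and $r\triangleq-\Phi'(u)$ has the sign of $u_\star-u$.*

### 3.1 Loss Landscape

Lemma 1 yields the classification of critical points in [1, Thm. 1].

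**Theorem 1 (Critical points).** *Let $\theta=(e,w)$ and $p+q\ne1$. The critical points of $L$ are the points with $u=u_\star$, which are exactly the global minima, and the points with $e=0$. The point $(0,w)$ is*

1. *a local minimum if $u_\star c(w)<0$,*
2. *a local maximum if $u_\star c(w)>0$,*
3. *a saddle point if $w=w_{\rm sad}$.*

*Proof.* See App. A. ∎

From now on, "local minimum" refers to these non-global minima.

## 4 Learning Dynamics

By (1), the flow is $\dot\theta=r\nabla u=r\,(c\nabla v+v\nabla c)$. The factors $v$ and $c$ depend on different coordinates, so their gradients are orthogonal. Therefore
$$
\dot u=r\,\|\nabla u\|^2,\qquad \frac{d}{dt}v^2=2ru\,\|\nabla v\|^2,\qquad \frac{d}{dt}c^2=2ru\,\|\nabla c\|^2. \tag{2}
$$
Thus one sign, that of $ru$, drives both $v^2$ and $c^2$. This gives our key lemma.

**Lemma 2 (Both factors converge).** *In either model, for any $(p,q)\in(0,1)^2$ and any $\theta_0$, (GF) has a unique solution on $[0,\infty)$, and:*

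- *(i) each of $e_t$, $w_t$ and $r_t$ keeps its initial sign;*
- *(ii) $u_t$ is monotone and stays between $u_0$ and $u_\star$;*
- *(iii) $v_t$ and $w_t$ converge to finite limits;*
- *(iv) if $\theta_t$ converges, its limit is a critical point of $L$.*

To locate the boundary between the basins, we use the energy discovered in [1]. For $w\neq0$, let
$$
h(w)\triangleq w^2+\operatorname{sign}(w)\log|w|,\qquad\text{so that}\qquad h'(w)=\frac{c(w)}{|w|}.
$$
Without attention, $\dot e=2rec$ and $\dot w=4re^2|w|$. Hence, when $w_0\ne0$,
$$
\frac{d}{dt}e^2=4ru=\frac{d}{dt}h(w), \tag{3}
$$
and the energy $e^2-h(w)$ is conserved. On $(-\infty,0)$, the formula for $h'$ shows that $w_{\rm sad}$ is the unique minimizer of $h$. So
$$
g(w)\triangleq\sqrt{h(w)-h(w_{\rm sad})}=\sqrt{w^2-\log(-w)-\tfrac{1+\log2}{2}},\qquad w<0,
$$
is well defined, vanishes only at $w_{\rm sad}$, and tends to $\infty$ as $w\to0^-$. We can now state the main theorem.

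**Theorem 2 (GF dynamics; Thms. 2 and 8 of [1]).** *Let $p+q\ne1$. For every $\theta_0=(e,w)\in\mathbb R^2$, the flow converges to a critical point $\theta_{\lim}$ of $L$, whose type is determined by $\theta_0$ as follows.*

| $\theta_{\lim}$ | Basin for $p+q>1$ | Basin for $p+q<1$ |
|---|---|---|
| local minimum | $w\ge0$; or $w_{\rm sad}<w<0$ and $\lvert e\rvert<g(w)$ | $w<w_{\rm sad}$ and $\lvert e\rvert<g(w)$ |
| saddle point | $w_{\rm sad}\le w<0$ and $\lvert e\rvert=g(w)$ | $w\le w_{\rm sad}$ and $\lvert e\rvert=g(w)$ |
| local maximum | $e=0$ and $w<w_{\rm sad}$ | $e=0$ and $w>w_{\rm sad}$ |
| global minimum | all other points | all other points |

*If $\theta_0\sim\mathcal N(0,\sigma^2I_2)$, then with probability at least $1-2^{-1/(4\sigma^2)}$ the limit is a local minimum when $p+q>1$, and a global minimum when $p+q<1$.*

*Proof sketch.* Since $v=e^2$, Lemma 2 gives convergence. By Thm. 1, the limit has $u=u_\star$ or $e=0$. If $u_0$ has the sign of $u_\star$, monotonicity rules out $e=0$. Otherwise $u$ can approach $u_\star$ only if $w$ passes through $w_{\rm sad}$, and (3) decides whether it does. Full proofs of Lemma 2 and of the theorem are in App. B.

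**Key insights.** The answer to (Q.1) is yes. The proof sees the data only through Lemma 1, which explains why the basins depend on nothing but the sign of $p+q-1$. Convergence needs neither analyticity nor the energy, so the line $w=0$, where both break down, requires no separate convergence argument.

### 4.1 Gradient Flow with Attention

Thm. 3 of [1] asserts that the flow in $\mathbb R^3$ also converges from every initialization, and refers to the planar case for the proof. However, boundedness does not carry over: $v=e^2+ae^4$ may converge while $e\to0$ and $a\to-\infty$. This happens along the following curve.

**Lemma 3 (The escape curve).** *The equation*
$$
\psi'(a)=8a+\frac4{\psi(a)} \tag{4}
$$
*has a positive solution $\psi$ on $\mathbb R$ with $\psi(a)\to0$ as $a\to-\infty$. Every positive solution on a half-line $(-\infty,a_0]$ with this limit agrees with $\psi$. Moreover, $1+2a\psi(a)\ge0$ for all $a$.*

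Let $\mathcal I_{\rm esc}\triangleq\{(e,w,a):w\ge0,\ e^2=\psi(a)\}$. This set is nonempty and has Lebesgue measure zero.

**Theorem 3 (GF dynamics with attention).** *Let $(p,q)\in(0,1)^2$ and $\theta_0\in\mathbb R^3$. If $p+q\ge1$ and $\theta_0\in\mathcal I_{\rm esc}$, then $a_t\to-\infty$. In every other case the flow converges to a critical point of $L$. Furthermore:*

- *(i) if $w_0\ne0$, the energy $\mathcal E\triangleq e^2-h(w)-2a^2$ is constant along the flow, and takes the same value at the limit whenever the limit exists;*
- *(ii) if $w_0=0$, then $w_t=0$ for all $t$.*

*Proof.* See App. C, which also proves Lemma 3. ∎

Thus all conclusions of [1, Thm. 3] hold outside the exceptional case, and in that case its convergence claim is false.

## 5 Related Works

The work closest to ours falls into two groups. (i) **Transformers on Markov chains:** The loss landscape was studied in [2]. The canonical model, its critical points, both energy functions and the basins in Thm. 2 are due to [1]. Our contribution is the proof, the explicit probability bound and the exceptional set in Thm. 3. (ii) **Gradient flow on factorized models:** Tracking the end-to-end product and a conserved imbalance between factors is standard for linear networks [3, 4, 5], and [6] discusses the scalar two-factor case. Conservation laws are derived systematically from reparameterizations such as (1) in [7]. Convergence is commonly obtained by proving boundedness and then applying Łojasiewicz's theorem [8], as in [1, 9, 10]. Closer to Lemma 2, Lu, Lu and Nowicki [11, Sec. 4.2] bound a linear-attention flow by combining an invariant with the signs of the derivatives of squared parameters. In our setting such signs give convergence outright, with no invariant. The existence proof in Lemma 3 is a shooting argument of the kind introduced by Ważewski [12].

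## 6 Conclusion

We gave an elementary proof of the initialization theorem of [1], based on the fact that the two factors of the logit slope eventually grow or shrink together. The same fact determines exactly when the flow with attention converges. The argument relies on the loss being a function of one scalar, and it would be interesting to find a substitute for larger alphabets or higher-order chains.

## A Analysis of the loss

### A.1 Proof of Lemma 1

For $y\in(0,1)$, the function $\ell_y$ is smooth and positive, satisfies $\ell_y''>0$, and tends to $\infty$ at $\pm\infty$. Its unique minimizer is $\log\frac y{1-y}$.

So the minimum in (1) is attained at a unique $\beta(u)$, which is smooth by the implicit function theorem. Hence $\Phi$ is smooth and nonnegative. It is also convex, being a partial minimum of a jointly convex function.

The bracket in (1) is minimal over $(u,\beta)$ exactly when $\beta=\log\frac p{1-p}$ and $\beta+u=\log\frac{1-q}q$. Thus $u_\star$ is the unique minimizer of $\Phi$, and the nondecreasing function $\Phi'$ vanishes there and nowhere else. ∎

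### A.2 Proof of Theorem 1

We have $\nabla L=-r\nabla u$. The vector $\nabla u=(2ec(w),\,4e^2|w|)$ vanishes exactly when $e=0$, because $c(0)\ne0$. By Lemma 1, $r$ vanishes exactly when $u=u_\star$. Since $u$ takes every real value, the points with $u=u_\star$ are exactly the global minima.

For small $u$, Lemma 1 shows that $\Phi(u)-\Phi(0)$ has the sign of $-u_\star u=-e^2\,u_\star c(w)$. This proves the first two cases. It also proves the third, since $c$ changes sign at $w_{\rm sad}$. ∎

## B Gradient flow analysis

### B.1 Proof of Lemma 2

The field $\nabla L$ is locally Lipschitz, so there is a unique maximal solution. It cannot blow up in finite time, since Cauchy–Schwarz gives
$$
\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_\tau\|^2\,d\tau=t\,\big(L(\theta_0)-L(\theta_t)\big)\le t\,L(\theta_0).
$$

**(i)** The sets $\{e=0\}$ and $\{r=0\}$ consist of equilibria, and the scalar equation $\dot w=4r_tv_t|w|$ has the solution $w\equiv0$. By uniqueness, each of $e_t$, $r_t$ and $w_t$ vanishes either always or never.

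**(ii)** By (i) and Lemma 1, $r_t$ and $u_\star-u_t$ have the same constant sign. By (2), $u_t$ therefore moves monotonically towards $u_\star$ and never passes it.

**(iii)** Since $u_t$ is monotone, the sign of $r_tu_t$ is constant on some interval $[T,\infty)$. Apply (2) on this interval.

- If $ru\le0$, then $v^2$ and $c^2$ are nonincreasing, so they converge.
- If $ru>0$, then $v^2$ and $c^2$ are positive and nondecreasing. Their product $u^2$ is bounded by (ii), so both are bounded and converge.

A continuous real function whose square converges is itself convergent. Hence $v_t$ and $c_t$ converge, and so does $w_t=c^{-1}(c_t)$.

**(iv)** If $\theta_t\to\theta_{\lim}$, then $\dot\theta_t\to-\nabla L(\theta_{\lim})$. A convergent curve cannot have a nonzero limiting velocity. ∎

### B.2 Proof of Theorem 2

**Convergence.** By Lemma 2, $e_t^2$ and $w_t$ converge and $e_t$ keeps its sign. So $\theta_t$ converges to a critical point. By Thm. 1, either $u_{\lim}=u_\star$ and the limit is a global minimum, or $e_{\lim}=0$.

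**Basins.** If $e_0=0$, the flow is constant and the table restates Thm. 1. Let $e_0\ne0$, so that $e_t\ne0$ for all $t$. There are three cases.

*Case 1: $u_\star c(w_0)>0$.* Then $u_0$ and $u_\star$ have the same sign, and $u_t$ stays between them. So $u_{\lim}\ne0$, and the limit is a global minimum.

*Case 2: $u_\star c(w_0)\le0$ and $w_0\ge0$.* This forces $u_\star<0$, that is, $p+q>1$. Since $w_t\ge0$, we have $u_t\ge0$, so $u_{\lim}\ne u_\star$. The limit is $(0,w_{\lim})$ with $w_{\lim}\ge0$, a local minimum.

*Case 3: $u_\star c(w_0)\le0$ and $w_0<0$.* By (3), $D\triangleq e_t^2-g(w_t)^2$ is constant. If $D>0$, then $e_{\lim}^2\ge D>0$, and the limit is a global minimum.

If $D\le0$, then $g(w_t)\ge|e_t|>0$, so $w_t$ never equals $w_{\rm sad}$. Hence $u_\star c(w_t)<0$ for all $t$, which rules out $u_{\lim}=u_\star$. Thus $e_{\lim}=0$ and $g(w_t)^2\to-D$. Since $g(0^-)=\infty$, we get $w_{\lim}<0$ and $g(w_{\lim})^2=-D$. For $D=0$, the limit is therefore the saddle point. For $D<0$, we have $w_{\lim}\ne w_{\rm sad}$, so $u_\star c(w_{\lim})<0$ and the limit is a local minimum.

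These cases give the table. Indeed, $D$ has the sign of $|e_0|-g(w_0)$, and the condition $u_\star c(w_0)\le0$ reads $w_0\ge w_{\rm sad}$ when $p+q>1$ and $w_0\le w_{\rm sad}$ when $p+q<1$.

**Gaussian initialization.** For $w<0$ and $z=4w^2$,
$$
w^2+g(w)^2=\tfrac12(z-1-\log z)+\tfrac12\log2\ \ge\ \tfrac12\log2 .
$$
So on the disc $B=\{e^2+w^2<\frac12\log2\}$ we have $|e|<g(w)$ whenever $w<0$. Also $w>w_{\rm sad}$ on $B$, because $\log 2<1$. By the table, every point of $B$ leads to a local minimum when $p+q>1$, and every point of $B$ with $e\ne0$ leads to a global minimum when $p+q<1$. Finally, $\mathbb P(e_0=0)=0$ and
$$
\mathbb P(\theta_0\notin B)=\exp\Big(-\frac{\log 2}{4\sigma^2}\Big)=2^{-1/(4\sigma^2)}. \qquad ∎
$$

## C Gradient flow analysis with attention

### C.1 Proof of Lemma 3

**Existence.** For $\tau\ge1$, the substitution $k(\tau)=\tau\,\psi(-\tau)$ turns (4) into
$$
k'=\frac k\tau+4\tau^2\Big(2-\frac1k\Big).
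$$
The right side is positive at $k=\frac12$ and negative at $k=\frac14$. Consider the initial values $k(1)\in[\frac14,\frac12]$ whose solutions leave this interval through the top, and those whose solutions leave through the bottom. These two sets are disjoint and contain $\frac12$ and $\frac14$ respectively. They are relatively open, because exits are transversal and solutions depend continuously on their initial values.

By connectedness, some solution never leaves. This gives $\psi$ on $(-\infty,-1]$ with $\frac1{4|a|}\le\psi(a)\le\frac1{2|a|}$. It extends to a positive solution on $\mathbb R$: on any bounded range of $a$, the slope in (4) is positive for small $\psi$ and bounded for $\psi\ge1$.

**Uniqueness.** The difference $\delta$ of two such solutions satisfies $\delta'=-4\delta/(\psi_1\psi_2)$. So $\delta^2$ is nonincreasing and tends to $0$ at $-\infty$. Hence $\delta\equiv0$.

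**The inequality.** Wherever $\psi'=0$ we have $\psi''=8$, so $\psi$ has no local maximum. Being positive with limit $0$ at $-\infty$, it must be nondecreasing. Therefore $1+2a\psi=\psi\psi'/4\ge0$. ∎

### C.2 Proof of Theorem 3

The flow is
$$
\dot e=2rce\,(1+2ae^2),\qquad \dot w=4rv|w|,\qquad \dot a=rce^4 .
$$
If $e_0\ne0$, then $s\triangleq e^2$ stays positive and satisfies
$$
\dot s=\Big(8a+\frac4s\Big)\dot a. \tag{5}
$$

**Energy.** Claim (ii) is part of Lemma 2(i). For $w_0\ne0$,
$$
\frac{d}{dt}e^2=4ru+4rcae^4=\frac{d}{dt}\big(h(w)+2a^2\big),
$$
so $\mathcal E$ is constant. If the flow converges, then $h(w_t)$ is bounded. Hence $w_{\lim}\ne0$ and $\mathcal E$ is continuous at the limit. This proves (i).

**Non-convergence implies the exceptional case.** By Lemma 2(iv), any limit is critical. Suppose that $\theta_t$ does not converge. Then it never meets an equilibrium, so $e_t\neq0$, $r_t\ne0$, and $u_t$ is strictly monotone.

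Hence $u_t\ne0$ for large $t$, and from then on $rc$ has a constant sign. Since $\dot a=rce^4$ and $\dot v=rc\|\nabla v\|^2$, both $a_t$ and $v_t$ are eventually monotone. As $v_t$ converges by Lemma 2, $|\dot v|$ is integrable. Now $\|\nabla v\|\ge\partial_av=e^4$ and $|\dot e|\le|rc|\,\|\nabla v\|$, so
$$
e^4|\dot e|\le|rc|\,\|\nabla v\|^2=|\dot v| .
$$
Thus $e_t^5$ converges, and so does $e_t$. Since $w_t$ converges too, we must have $a_t\to\pm\infty$. Boundedness of $v=e^2+ae^4$ then forces $e_t\to0$. If $a_t\to+\infty$, then (5) makes the positive function $s_t$ eventually increasing, which is impossible. Hence $a_t\to-\infty$.

If $w_0<0$, then $2a_t^2\le e_t^2-h(w_{\rm sad})-\mathcal E(\theta_0)$ would be bounded. So $w_0\ge0$ and $c_t\ge1$ for all $t$. Consequently $\dot a$ always has the sign of $r$, which must be negative.

We may therefore regard $s$ as a function of $a\in(-\infty,a_0]$. By (5) it solves (4), and it tends to $0$ at $-\infty$. Lemma 3 gives $e_0^2=\psi(a_0)$, so $\theta_0\in\mathcal I_{\rm esc}$. Finally, since $r<0$, for large $t$ we have $u_\star<u_t\le c_te_t^2\to0$. Thus $u_\star\le0$, that is, $p+q\ge1$.

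**The exceptional case implies escape.** Let $p+q\ge1$ and $\theta_0\in\mathcal I_{\rm esc}$. Both $s_t$ and $\psi(a_t)$ solve the scalar equation (5) with the same initial value, so they are equal. Since $c_t\ge1$, Lemma 3 gives
$$
u_t=c_t\,\psi(a_t)\big(1+a_t\psi(a_t)\big)\ge\tfrac12\psi(a_t).
$$
A finite limit would therefore have $e\ne0$, $c\ge1$ and $u>0\ge u_\star$. At such a point $\partial_aL=-rce^4\ne0$, contradicting Lemma 2(iv). So the flow does not converge, and by the previous step $a_t\to-\infty$. ∎
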